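# The Limits of Elastic-Net Regularization: Learnable Representations and Optimal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-design regression over an infinite and possibly redundant dictionary, De Mol, De Vito and Rosasco proved that the elastic-net estimator converges to one particular representation of the regression function. We determine how far this theorem can be improved by any estimator. First, we characterize the separable convex penalties whose minimal representations can be learned. When all coefficients are penalized alike, the criterion is strict convexity near the origin. In particular, the $\ell_2$ term cannot be removed: on a suitable dictionary, every estimator that approaches the representations of least $\ell_1$-norm oscillates forever for a generic input distribution. Second, we find the price of coming within $\varepsilon$ of the least $\ell_1$-norm. We measure instability by the distance travelled by the estimates over $T$ successive comparisons as the sample grows. Its minimax value is of order $\varepsilon^{-1}\log(1+\varepsilon T)$, attained by an average of randomly tilted Lasso estimators. For the elastic net it is of order $T/\sqrt{1+\varepsilon T}$, and no convex penalty acting identically on each coefficient does better.

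## 1. Introduction

We work in the setting of supervised learning with the square loss. Independent copies of a pair $(X,Y)$ with unknown law $P$ are observed, and the regression function $f^*$ is assumed to be a combination $f_\beta=\sum_\gamma\beta_\gamma\varphi_\gamma$ of the elements of a given dictionary. In variable selection one wants the coefficients as well as the function. If the features are linearly dependent, the set
$$\mathcal B(P)=\{\beta\in\ell_2\mid f_\beta(X)=f^*(X)\text{ almost surely}\}$$
of *representations* contains many vectors, and a method has to choose among them.

The Lasso [20] and basis pursuit [5] favor representations of least $\ell_1$-norm. Zou and Hastie [22] added a quadratic term to the penalty, and De Mol, De Vito and Rosasco [7] studied the resulting elastic net,
$$p_\varepsilon(\beta)=\sum_\gamma\big(w_\gamma|\beta_\gamma|+\varepsilon\beta_\gamma^2\big),$$
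on infinite dictionaries. Their main result [7, Theorem 2] concerns $\varepsilon>0$ and a regularization parameter tending to zero slowly enough. It states that the estimator converges in $\ell_2$ to the minimizer $\beta^\varepsilon$ of $p_\varepsilon$ on $\mathcal B(P)$, the *elastic-net representation*. With a two-feature example, they also argue that the quadratic term buys stability under random sampling at the expense of sparsity.

Two questions follow. Is the quadratic term needed for convergence, or only for convergence of this particular estimator? And does the elastic net obtain the most stability for the sparsity it gives up? To our knowledge, neither has been answered. For the pure $\ell_1$ penalty, convergence theorems assume that the coefficients are identified, or else pass to subsequences [6, 10, 18]. The theory in [11] treats the elastic net with a fixed operator. The stability lower bounds of [4, 21] concern a change of one observation, and do not address whether the estimates settle on a representation.

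**Definition 1.** Given a penalty $p$, let $\mathcal M(P)$ be the set of its minimizers on $\mathcal B(P)$. We call $p$ *learnable* if, for every dictionary, some estimator converges in probability to an element of $\mathcal M(P)$, possibly random, for every $P$.

A small example shows what can go wrong. On the inputs $1,2,\dots$, let $\varphi_j$ be the indicator of the point $j$, and add the feature $\varphi_0(x)=-3(-2)^{-x}$. The vectors
$$u=\sum_{j\text{ odd}}3\cdot2^{-j}e_j,\qquad v=e_0+\sum_{j\ge2\text{ even}}3\cdot 2^{-j}e_j$$
represent the same function $f^*$. They have disjoint supports and the same $\ell_1$-norm.

Suppose that only the inputs $1,\dots,k$ occur. Then the coefficients beyond $k$ can be dropped, and the norms of the two truncated vectors differ by $(-1/2)^k$. The unique representation of least $\ell_1$-norm is the truncation of $u$ for even $k$, and that of $v$ for odd $k$. No finite sample reveals whether further inputs are impossible or merely rare. An estimator that is right for every $k$ can therefore be made to switch between $u$ and $v$ forever.

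The quadratic term stops this switching, and we want to measure how well. No uniform rate of convergence is available, since a rare input can postpone a switch at will. We bound the amount of switching instead.

**Definition 2.** Let $N(P)=\min_{\beta\in\mathcal B(P)}\|\beta\|_1$, let $\mathcal P$ be the class of distributions with $N(P)\le1$, and set
$$\mathcal B_\varepsilon(P)=\{\beta\in\mathcal B(P)\mid\|\beta\|_1\le N(P)+\varepsilon\}.$$
An estimator $(\hat\beta_n)$ is *$\varepsilon$-parsimonious* if its $\ell_2$-distance to $\mathcal B_\varepsilon(P)$ tends to zero in probability for every $P\in\mathcal P$. Its *movement* over $T$ comparisons is
$$V_T=\sup_{n_0<\dots<n_T}\ \sum_{k=1}^T\|\hat\beta_{n_k}-\hat\beta_{n_{k-1}}\|_2 .$$

The elastic net with unit weights is $\varepsilon$-parsimonious. A bound $V_T=o(T)$ is a quantitative form of convergence: it limits the number of jumps of any given size, whenever they occur.

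We now summarize our results. Theorem 1 characterizes the learnable penalties of the form $\sum_\gamma h_\gamma(\beta_\gamma)$. If all the $h_\gamma$ equal one function $h$, the condition is that *$h$ be strictly convex in a neighborhood of zero*. Thus the Huber penalty is learnable, although it is affine outside an interval. The Lasso penalty is not learnable, and neither is Owen's hybrid of Lasso and ridge [17], although the latter is quadratic outside an interval. We also show that no estimator can turn convergence to $\beta^\varepsilon$ into recovery of its support.

Theorems 2–4 give the worst-case expected movement of $\varepsilon$-parsimonious estimators, up to universal constants:

| Estimators | Least worst-case $\mathbb E V_T$ | Attained by |
|---|---|---|
| consistent for a convex penalty $\sum_\gamma h(\beta_\gamma)$ | $T/\sqrt{1+\varepsilon T}$ | the elastic net |
| arbitrary | $\varepsilon^{-1}\log(1+\varepsilon T)$ | an averaged tilted Lasso |

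Every method can be forced to make of the order of $1/\varepsilon$ large jumps, and up to that horizon the elastic net is optimal. Beyond it, the elastic net remains the best method of its kind, but its $\sqrt T$ growth can be improved to $\log T$.

Several of our tools have earlier sources. Hiding information in rare inputs is a statistical form of Gold's argument [9], and topological obstructions to consistent testing appear in [8]. The example above is related to the lines in $\ell_1$ whose metric projection has no continuous selection [13]. The translation argument in Proposition 1 is akin to Brown's property (P) [2]. The harmonic sum in Theorem 2 is familiar from metrical task systems [1]. Random perturbations of an objective are used in [12] and, for the Lasso, in [16]. Our analysis of the averaged estimator builds on the Steiner-point method for chasing convex sets [3, 19], recently applied to $\ell_1$ balls in [14, 15]; we compare with these works at the end of Section 4.

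Section 2 fixes the setting and collects the facts on sampling that we need. Section 3 characterizes the learnable penalties, and Section 4 proves the bounds on movement.

## 2. Mathematical setting

### 2.1. Notation and assumptions

The input space $\mathcal X$ is a separable metric space, the output space $\mathcal Y$ is a separable Hilbert space with norm $|\cdot|$, and the index set $\Gamma$ is countable. We write $(e_\gamma)$ for the canonical basis of $\ell_2=\ell_2(\Gamma)$.

**Assumption 1.** The features $\varphi_\gamma:\mathcal X\to\mathcal Y$ are measurable, and $\sum_\gamma|\varphi_\gamma(x)|^2\le\kappa$ for all $x$.

**Assumption 2.** The examples $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $Y=f_{\beta^*}(X)+W$ for some $\beta^*\in\ell_2$, with $\mathbb E[W\mid X]=0$ and $\mathbb E|W|^2\le\sigma^2$.

These are the assumptions of [7], with a weaker condition on the noise. Any element of $\mathcal B(P)$ can serve as $\beta^*$. An *estimator* is a sequence $(\hat\beta_n)$ of measurable $\ell_2$-valued functions of the first $n$ examples and of an independent random seed. It may depend on the dictionary in any way.

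**Assumption 3.** The penalty is $p(\beta)=\sum_\gamma h_\gamma(\beta_\gamma)$, where each $h_\gamma:\mathbb R\to[0,\infty)$ is even and convex and vanishes at zero. For some $c>0$, we have $h_\gamma(t)\ge ct^2$ for all $\gamma$ and all $|t|\le1$.

This covers $p_\varepsilon$ when $\varepsilon>0$, and also when $\varepsilon=0$ and $\inf_\gamma w_\gamma>0$. The penalty is convex and weakly lower semicontinuous, and
$$p(\beta)\ge c\min\{\|\beta\|_2^2,\|\beta\|_2\}.\tag{1}$$
Indeed, this is immediate on the unit ball and follows by convexity outside it. As in [7], we consider only distributions for which $p$ is finite somewhere on $\mathcal B(P)$. Then $\mathcal M(P)$ is nonempty, closed and convex.

### 2.2. Operators defined by the sample

Let $\Phi_x\beta=f_\beta(x)$, and put
$$G=\mathbb E[\Phi_X^*\Phi_X],\qquad G_n=\frac1n\sum_{i=1}^n\Phi_{X_i}^*\Phi_{X_i},\qquad \xi_n=\frac1n\sum_{i=1}^n\Phi_{X_i}^*W_i .$$
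Up to additive terms independent of $\beta$, the expected and empirical risks are
$$Q(\beta)=\langle G(\beta-\beta^*),\beta-\beta^*\rangle,\qquad Q_n(\beta)=\langle G_n(\beta-\beta^*),\beta-\beta^*\rangle-2\langle\xi_n,\beta-\beta^*\rangle .$$
Note that $\mathcal B(P)=\{Q=0\}=\beta^*+\ker G$. With $\Delta_n=\|G_n-G\|_{\mathrm{HS}}+\|\xi_n\|_2$, we have
$$|Q_n(\beta)-Q(\beta)|\le\Delta_n\big(\|\beta-\beta^*\|_2^2+2\|\beta-\beta^*\|_2\big).\tag{2}$$

The estimators that we construct follow a *doubling schedule*. They are computed at the sample sizes $n\in\mathcal D=\{1,2,4,\dots\}$, with regularization parameter $\lambda_n=\Lambda n^{-1/4}$ for a constant $\Lambda>0$, and are left unchanged in between.

**Lemma 1.** *We have*
$$\mathbb E\sum_{n\in\mathcal D}\frac{\Delta_n}{\lambda_n}\le\frac{7(\kappa+\sigma\sqrt\kappa)}{\Lambda}.\tag{3}$$
*Moreover, almost surely, $Q_n(\beta+d)=Q_n(\beta)$ for all $n$, all $\beta$ and all $d\in\ker G$.*

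*Proof.* By Assumption 1, $\|\Phi_x^*\Phi_x\|_{\mathrm{HS}}\le\kappa$ and $\|\Phi_x^*y\|_2\le\sqrt\kappa\,|y|$. Variances of independent Hilbert-valued variables add, so $\mathbb E\Delta_n\le(\kappa+\sigma\sqrt\kappa)/\sqrt n$. Since $\sum_{j\ge0}2^{-j/4}<7$, this gives (3).

Almost surely, $f_d(X_i)=0$ for all $i$ and all $d$ in a countable dense subset of $\ker G$. By continuity the same holds for all $d\in\ker G$, which proves the last claim. ∎

### 2.3. Rare inputs

In all our counterexamples, $\mathcal X$ is countable and $\mathcal Y=\mathbb R$. The function $f^*$ is fixed, and the noise is an independent $N(0,\sigma^2)$ variable, where $\sigma=0$ is allowed. Only the law $\mu$ of the input varies, and we write $P_\mu$ for the joint law.

Each input $x$ in the support of $\mu$ imposes the equation $\sum_\gamma\varphi_\gamma(x)\beta_\gamma=f^*(x)$, and $\mathcal B(P_\mu)$ is the solution set of these equations. We may therefore specify a dictionary and $f^*$ by listing equations. Multiplying all of them by one constant changes no representation, so any $\kappa>0$ can be accommodated.

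**Lemma 2.** *For any estimator and any measurable $\psi:\ell_2\to[0,1]$,*
$$|\mathbb E_\mu\psi(\hat\beta_n)-\mathbb E_{\mu'}\psi(\hat\beta_n)|\le n\|\mu-\mu'\|_1 .$$

*Proof.* Use the same noise and seed under both laws, and couple each input so that its two versions differ with probability at most $\|\mu-\mu'\|_1$. ∎

Thus finitely many strict inequalities for such expectations survive when new inputs are added with small enough mass. We also need a version for infinitely many steps. Call a set of input laws *generic* if it contains a dense $G_\delta$ subset of the complete metric space of all input laws with the $\ell_1$-distance. By Baire's theorem, countable intersections of generic sets are generic, and in particular nonempty.

**Lemma 3.** *Let $\mathcal X=\{1,2,\dots\}$, and let $E\subset\ell_2$ be a Borel set. Suppose that, for infinitely many $k$, we have $\mathbb P_\mu(\hat\beta_n\in E)\to1$ for all $\mu$ with support $\{1,\dots,k\}$. Then $\limsup_n\mathbb P_\mu(\hat\beta_n\in E)=1$ for generic $\mu$.*

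*Proof.* Let $O_j$ be the set of $\mu$ such that $\mathbb P_\mu(\hat\beta_n\in E)>1-1/j$ for some $n\ge j$. It is open by Lemma 2. It contains all the laws in the hypothesis, and these are dense. The conclusion holds on $\bigcap_jO_j$. ∎

## 3. Learnable representations

The relevant quantity is the lowest level at which $h_\gamma$ has an affine piece:
$$\nu_\gamma=\inf\{h_\gamma(t)\mid t\text{ lies in a nondegenerate interval on which }h_\gamma\text{ is affine}\},$$
with $\inf\emptyset=\infty$. We shall show that learnability is equivalent to the following condition:
$$\text{there is }\nu>0\text{ such that }\nu_\gamma\ge\nu\text{ for all but finitely many }\gamma.\tag{F}$$

### 3.1. Consistency of penalized least squares

For $n\in\mathcal D$, let $\mathcal M_n$ be the set of minimizers of $Q_n+\lambda_np$. It is closed and convex, and it is nonempty by (1). In this subsection $n$ runs over $\mathcal D$. We work on the event of probability one where $\Delta_n/\lambda_n\to0$ and the last claim of Lemma 1 holds.

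The first lemma does not require (F).

**Lemma 4.** *If $b_n\in\mathcal M_n$, then every subsequence of $(b_n)$ has a further subsequence converging in $\ell_2$ to a point of $\mathcal M(P)$.*

*Proof.* Take $\beta^*\in\mathcal M(P)$ and put $r_n=\|b_n-\beta^*\|_2$. Comparison with $\beta^*$ gives
$$Q_n(b_n)+\lambda_np(b_n)\le\lambda_np(\beta^*).$$
Since $Q_n(b_n)\ge-2\Delta_nr_n$, we get $p(b_n)\le p(\beta^*)+2r_n\Delta_n/\lambda_n$. By (1), the sequence $(r_n)$ is bounded. Hence $\limsup p(b_n)\le p(\beta^*)$, and (2) shows that $Q(b_n)\to0$.

Pass to a subsequence converging weakly to some $b$. Lower semicontinuity gives $b\in\mathcal M(P)$ and $p(b_n)\to p(b)$. Each coordinate converges, so for every finite $J\subset\Gamma$,
$$\sum_{\gamma\notin J}h_\gamma(b_{n,\gamma})\longrightarrow\sum_{\gamma\notin J}h_\gamma(b_\gamma).$$
The right-hand side is arbitrarily small for large $J$. By (1), the $\ell_2$-norms of the tails of $b_n$ are then eventually small too. Thus $b_n\to b$ in norm. ∎

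In particular, the Lasso always approaches the *set* of $\ell_1$-minimal representations. What is at issue is convergence to a single one.

Let $\hat\beta_n$ be the element of $\mathcal M_n$ of least $\ell_2$-norm. It is measurable, being the limit as $\eta\downarrow0$ of the minimizers of $Q_n+\lambda_np+\eta\|\cdot\|_2^2$.

**Proposition 1.** *Under* (F), *$\hat\beta_n$ converges almost surely to the element of $\mathcal M(P)$ of least $\ell_2$-norm.*

*Proof.* By Lemma 4, it suffices to identify the limit $b\in\mathcal M(P)$ of a convergent subsequence. Let $\beta\in\mathcal M(P)$ and put $d=\beta-b\in\ker G$.

The penalty is constant on the segment from $b$ to $\beta$. As each summand is convex, $h_\gamma$ is affine on the interval $I_\gamma$ with endpoints $b_\gamma$ and $\beta_\gamma$. If $d_\gamma\ne0$, it follows that $h_\gamma(b_\gamma)\ge\nu_\gamma$. Since $p(b)<\infty$, condition (F) forces $d$ to have finite support. For $\gamma$ in this support, let $s_\gamma$ be the slope of $h_\gamma$ on $I_\gamma$. Then
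$$\sum_\gamma s_\gamma d_\gamma=p(\beta)-p(b)=0 .$$

Fix $0<t<1$. For large $n$ in the subsequence, $\hat\beta_{n,\gamma}+td_\gamma$ is interior to $I_\gamma$ for all $\gamma$ in the support of $d$. The derivative of $h_\gamma$ at this point is $s_\gamma$, so convexity gives
$$h_\gamma(\hat\beta_{n,\gamma}+td_\gamma)\le h_\gamma(\hat\beta_{n,\gamma})+ts_\gamma d_\gamma .$$
Summing, we obtain $p(\hat\beta_n+td)\le p(\hat\beta_n)$. Translation by $td$ leaves $Q_n$ unchanged, so $\hat\beta_n+td\in\mathcal M_n$. Hence $\|\hat\beta_n\|_2\le\|\hat\beta_n+td\|_2$. Letting $n\to\infty$ and then $t\to1$ yields $\|b\|_2\le\|\beta\|_2$. ∎

### 3.2. A dictionary on which every estimator oscillates

We now adapt the example of the Introduction to an arbitrary penalty violating (F).

**Proposition 2.** *Suppose that* (F) *fails. There are a dictionary on $\mathcal X=\{1,2,\dots\}$, a function $f^*$, an index $0\in\Gamma$ and numbers $t_-<t_+$ with the following property. If an estimator satisfies $\operatorname{dist}(\hat\beta_n,\mathcal M(P_\mu))\to0$ in probability for every finitely supported $\mu$, then for generic $\mu$,*
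$$\limsup_n\mathbb P_\mu(\hat\beta_{n,0}<t_-)=\limsup_n\mathbb P_\mu(\hat\beta_{n,0}>t_+)=1 .$$
*For these $\mu$, the estimator almost surely diverges, and it does not converge in law.*

*Proof.* Since (F) fails, there are distinct indices, which we label $0,1,2,\dots$, with $\nu_j<2^{-j}$. For each $j$, choose a nondegenerate interval $[z_j-r_j,z_j+r_j]\subset(0,\infty)$ on which $h_j$ is affine and smaller than $2^{-j}$. Its slope $s_j$ there is positive. The vector $z=(z_j)$, extended by zero to the other indices, has $p(z)\le2$. It belongs to $\ell_2$, by (1) applied to its truncations.

Put $\tau_j=\frac12\min\{s_jr_j,s_{j+1}r_{j+1}\}$, and define
$$d_0=\frac{\tau_0}{s_0},\qquad d_j=(-1)^j\,\frac{\tau_j+\tau_{j-1}}{s_j}\quad(j\ge1).$$
Then $d_0>0$, $|d_j|\le r_j\le z_j$, and
$$\sum_{j=0}^ks_jd_j=(-1)^k\tau_k .\tag{4}$$

For $j\ge1$, let $\varphi_j$ be the indicator of the point $j$. Set $\varphi_0(x)=-d_x/d_0$, and let all other features vanish. The sequence $(d_j)$ is bounded, so Assumption 1 holds. Take $f^*=f_z$.

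If $\mu$ has support $\{1,\dots,k\}$, the representations are the vectors satisfying
$$\beta_j=z_j+td_j\qquad(0\le j\le k)$$
for some $t\in\mathbb R$. The other coordinates are free, so they vanish in a minimal representation. The penalty is then a convex function of $t$. On $[-1,1]$ it is affine, with slope given by (4). Its minimizers therefore satisfy $t\le-1$ for even $k$, and $t\ge1$ for odd $k$.

Take $t_\pm=z_0\pm d_0/2$. Applying Lemma 3 to the sets $\{\beta_0<t_-\}$ and $\{\beta_0>t_+\}$ proves the displayed claim. It excludes convergence in law, and by Fatou's lemma each of the two sets is almost surely visited infinitely often. ∎

Propositions 1 and 2 together give the characterization.

**Theorem 1.** *A penalty satisfying Assumption 3 is learnable if and only if* (F) *holds. If $\Gamma$ is infinite and $h_\gamma=h$ for all $\gamma$, this means that $h$ is strictly convex in a neighborhood of zero.*

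For the last assertion, note that $\inf\{h(t)\mid t\in A\}>0$ exactly when the set $A$ is bounded away from zero.

**Remark 1.** Consider the penalty $\sum_\gamma(w_\gamma|\beta_\gamma|+\varepsilon_\gamma\beta_\gamma^2)$ with $\inf_\gamma w_\gamma>0$ and $\varepsilon_\gamma\ge0$. It is learnable exactly when $\varepsilon_\gamma>0$ for all but finitely many $\gamma$. Hence the theorem of [7] cannot be extended to $\varepsilon=0$ on infinite dictionaries, however fast the weights grow. Proposition 2 also covers methods that let $\varepsilon$ tend to zero with the sample size, or that choose $\varepsilon$ and $\lambda$ from the data. If such a method always approaches the $\ell_1$-minimal representations, it cannot always converge.

### 3.3. Recovery of the support

In [7], consistency for variable selection means convergence in $\ell_2$. The next example shows that it cannot be strengthened to identification of the relevant features.

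**Proposition 3.** *Let $\varepsilon>0$ and $w_\gamma=1$. There is a dictionary on which no estimator satisfies $\mathbb P(\operatorname{supp}\hat\beta_n=\operatorname{supp}\beta^\varepsilon)\to1$ for all distributions whose elastic-net representation has finite support.*

*Proof.* On $\mathcal X=\{1,2,\dots\}$, take the indicators $\varphi_j$ together with $\varphi_0(x)=(1+2\varepsilon)2^{-x}$, and let $f^*=\varphi_0$. If $\mu$ has support $A$, then $\beta^\varepsilon$ has the form
$$(1-t)e_0+t\sum_{j\in A}\varphi_0(j)e_j .$$
The one-sided derivatives of the penalty at $t=0$ are $-(1+2\varepsilon)\pm\sum_{j\in A}\varphi_0(j)$. Thus $\beta^\varepsilon=e_0$ if $A=\mathcal X$, whereas $t>0$ otherwise.

An estimator with the stated property selects feature 1 with probability tending to one whenever $A=\{1,\dots,k\}$. By Lemma 3, $\limsup_n\mathbb P_\mu(\hat\beta_{n,1}\neq0)=1$ for generic $\mu$. But a generic $\mu$ has full support, and then $\beta^\varepsilon=e_0$. This is a contradiction. ∎

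## 4. Movement estimates

Throughout this section, $0<\varepsilon\le1/4$, $T\ge1$ is an integer, and the elastic net has unit weights. The constants $\kappa$ and $\sigma$ are known. Our lower bounds use finite dictionaries and deterministic comparison times, while our upper bounds hold for every dictionary satisfying Assumption 1.

### 4.1. A lower bound for all estimators

**Theorem 2.** *There is a finite dictionary on which every $\varepsilon$-parsimonious estimator satisfies*
$$\sup_{P\in\mathcal P}\mathbb EV_T\ge\frac1{80\,\varepsilon}\log(1+\varepsilon T).$$
*This holds even among distributions whose regression function is a multiple of a single feature.*

*Proof.* Let $K=\min\{T,\lfloor1/(4\varepsilon)\rfloor\}$ and $m=\lfloor T/K\rfloor$. The index set consists of groups $\Gamma_0,\dots,\Gamma_K$, each of size $m$. Put $a_r=\frac12+\frac r{2K}$. A distinguished input imposes the equation
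$$\sum_{r=0}^K\frac1{a_r}\sum_{\gamma\in\Gamma_r}\beta_\gamma=1 .$$
For each $\gamma$, one further input imposes $\beta_\gamma=0$. We say that this input *removes* $\gamma$.

We start from the law $\mu_0$ concentrated on the distinguished input. We then remove indices one at a time, exhausting $\Gamma_0,\dots,\Gamma_{K-1}$ in this order. This takes $Km\le T$ steps and produces laws $\mu_1,\dots,\mu_{Km}$. Each $P_{\mu_k}$ lies in $\mathcal P$ and has a representation with one nonzero coefficient.

At stage $k<Km$, let $\Gamma_r$ be the first group not yet exhausted, and let $J_k$ be the set of its remaining indices. Then $N(P_{\mu_k})=a_r$. For $\beta\in\mathcal B_\varepsilon(P_{\mu_k})$, the mass $u=\sum_{\gamma\in J_k}|\beta_\gamma|$ satisfies
$$1\le\frac u{a_r}+\frac{a_r+\varepsilon-u}{a_{r+1}} .$$
Since $a_{r+1}-a_r\ge2\varepsilon$, this gives $u\ge a_r/2\ge1/4$.

Write $\psi_\gamma(\beta)=\min\{1,|\beta_\gamma|\}$. By parsimony, $\sum_{\gamma\in J_k}\mathbb E_{\mu_k}\psi_\gamma(\hat\beta_n)>1/5$ for all large $n$. We can therefore choose $n_k>n_{k-1}$ and $\gamma_k\in J_k$ such that
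$$\mathbb E_{\mu_k}\psi_{\gamma_k}(\hat\beta_{n_k})>\frac1{5|J_k|}.\tag{5}$$
Obtain $\mu_{k+1}$ by giving a small positive mass to the input that removes $\gamma_k$. By Lemma 2, this can be done while preserving all strict inequalities arranged so far. Every representation now vanishes at $\gamma_k$. When choosing $n_{k+1}$, we may thus also require
$$\mathbb E_{\mu_{k+1}}\psi_{\gamma_k}(\hat\beta_{n_{k+1}})<\frac1{10|J_k|}.\tag{6}$$

Under the final law, (5) and (6) hold for all $k<Km$. Each $\psi_\gamma$ is 1-Lipschitz, so
$$\mathbb EV_T\ge\sum_{k<Km}\frac1{10|J_k|}=\frac K{10}\sum_{j=1}^m\frac1j .$$
If $K=T$, this equals $T/10$, and $T\ge\varepsilon^{-1}\log(1+\varepsilon T)$. Otherwise $K\ge1/(8\varepsilon)$ and $m+1\ge T/K\ge4\varepsilon T$, with $m\ge1$. Then $m\ge2\varepsilon T$, and the harmonic sum is at least $\log(1+m)\ge\log(1+\varepsilon T)$. ∎

### 4.2. Penalized least squares

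We first bound the movement of the elastic net. Suppose that an estimator on the doubling schedule approximates a deterministic path $(\beta^\lambda)_{\lambda>0}$. Then
$$V_T\le\sup_{\eta_0\ge\dots\ge\eta_T>0}\sum_{k=1}^T\|\beta^{\eta_k}-\beta^{\eta_{k-1}}\|_2+2\sum_{n\in\mathcal D}\|\hat\beta_n-\beta^{\lambda_n}\|_2 .\tag{7}$$
Indeed, comparisons within one doubling block contribute nothing, and each block enters at most two of the others.

**Proposition 4.** *The elastic net on the doubling schedule is $\varepsilon$-parsimonious. If $\Lambda\ge21(\kappa+\sigma\sqrt\kappa)/\varepsilon$, then for all $T$ and all $P\in\mathcal P$,*
$$\mathbb EV_T\le\frac{6\,T}{\sqrt{1+\varepsilon T}} .$$

*Proof.* Take $\beta^*$ with $\|\beta^*\|_1=N(P)$. Then
$$\|\beta^\varepsilon\|_1\le p_\varepsilon(\beta^\varepsilon)\le p_\varepsilon(\beta^*)\le N(P)+\varepsilon,$$
so parsimony follows from Proposition 1.

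Let $\beta^\lambda$ minimize $Q/\lambda+p_\varepsilon$. Comparison with $\beta^*$ gives $\|\beta^\lambda\|_2\le p_\varepsilon(\beta^\lambda)\le5/4$. If $\lambda'<\lambda$, adding the two optimality inequalities gives $Q(\beta^{\lambda'})\le Q(\beta^\lambda)$. Strong convexity of $Q/\lambda+p_\varepsilon$ then yields
$$\varepsilon\|\beta^{\lambda'}-\beta^\lambda\|_2^2\le p_\varepsilon(\beta^{\lambda'})-p_\varepsilon(\beta^\lambda).$$
The right-hand sides telescope. By Cauchy–Schwarz, the first term of (7) is at most
$$\min\Big\{\frac{5T}2,\sqrt{\frac{5T}{4\varepsilon}}\Big\}\le\frac{3.6\,T}{\sqrt{1+\varepsilon T}} .$$

For the sample error we argue as in [7, Lemma 3]. The subdifferential of $Q_n+\lambda_np_\varepsilon$ is $2\varepsilon\lambda_n$-strongly monotone. It contains zero at $\hat\beta_n$, and it contains $2(G_n-G)(\beta^{\lambda_n}-\beta^*)-2\xi_n$ at $\beta^{\lambda_n}$. Hence
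$$\|\hat\beta_n-\beta^{\lambda_n}\|_2\le\frac{3\Delta_n}{\varepsilon\lambda_n}.$$
By (3), the second term of (7) has expectation at most $2$, which is less than $2.4\,T/\sqrt{1+\varepsilon T}$. ∎

We next show that changing the shape of the penalty cannot improve this bound. Say that $h$ is *$\varepsilon$-admissible* if $p(\beta)=\sum_\gamma h(\beta_\gamma)$ satisfies Assumption 3 and $\mathcal M(P)\subset\mathcal B_\varepsilon(P)$ for all finite dictionaries and all $P\in\mathcal P$. We have just seen that $|t|+\varepsilon t^2$ is an example.

**Lemma 5.** *If $h$ is $\varepsilon$-admissible, its one-sided derivatives satisfy $h'_-(1/2)\le(1+3\varepsilon)h'_+(0)$.*

*Proof.* Consider the single equation $\beta_0+(1+3\varepsilon)^{-1}\sum_{j=1}^M\beta_j=1$, for which $N(P)=1$. By symmetry and convexity, some minimal representation has $\beta_0=t$ and $\beta_j=(1+3\varepsilon)(1-t)/M$, where $t$ minimizes
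$$h(t)+Mh\big((1+3\varepsilon)(1-t)/M\big).$$
As $M\to\infty$, the left derivative of this function at $1/2$ tends to $h'_-(1/2)-(1+3\varepsilon)h'_+(0)$. If this limit were positive, we would have $t<1/2$ for large $M$. Then $\|\beta\|_1\ge1+3\varepsilon(1-t)>1+\varepsilon$, contrary to admissibility. ∎

**Theorem 3.** *For every $\varepsilon$-admissible $h$ there is a finite dictionary with the following property. Any estimator such that $\operatorname{dist}(\hat\beta_n,\mathcal M(P))\to0$ in probability for all $P\in\mathcal P$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb EV_T\ge\frac{T}{22\sqrt{1+\varepsilon T}} .$$

*Proof.* Write $h'$ for the right derivative. Lemma 5 implies $h'(0)>0$, so we may normalize $h'(0)=1$. Then $1\le h'\le1+3\varepsilon$ on $[0,1/2)$.

Put $L=\lceil\sqrt{6\varepsilon T}\,\rceil$ and $\ell=1/(4L)$, and divide $[0,1/4]$ into $L$ intervals of length $\ell$. On one of them, say $[a,a+\ell]$, the monotone function $h'$ varies by at most $3\varepsilon/L=12\varepsilon\ell$. Set
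$$\theta=24\varepsilon\ell,\qquad\theta_1=\theta,\qquad\theta_j=2\theta\quad(2\le j\le T+1).$$
Choose an integer $M$ so large that $2(T+1)\big(h'(2\theta\ell/M)-1\big)\le1/4$.

The coefficients are $\beta_+$, $\beta_-$ and $\beta_{j,i}$, for $1\le j\le T+1$ and $1\le i\le M$. One input imposes $\beta_++\beta_-=2a+\ell$. The $j$-th *batch* consists of $M$ further inputs, imposing
$$\beta_{j,i}=\begin{cases}\theta_j(\beta_+-a)/M,&j\text{ odd},\\ \theta_j(\beta_--a)/M,&j\text{ even},\end{cases}\qquad i=1,\dots,M.$$
Write $\beta_+=a+t$, so that $\beta_-=a+\ell-t$. The solution of all these equations with $t=0$ has $\ell_1$-norm at most
$$\tfrac12+(T+1)\theta\ell\le\tfrac12+48\varepsilon T\ell^2\le1 .$$
Every input law therefore gives a distribution in $\mathcal P$.

Suppose that the support consists of the first input and batches $1,\dots,k$. A minimal representation vanishes on the later batches, and its penalty is a convex function $F_k(t)$. For almost every $t\in(0,\ell)$,
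$$F_k'(t)=h'(a+t)-h'(a+\ell-t)+\sum_{j=1}^k(-1)^{j+1}\theta_jh'(t_j),$$
with $0<t_j\le2\theta\ell/M$. Since $\sum_{j\le k}(-1)^{j+1}\theta_j=(-1)^{k+1}\theta$, our choices give
$$|F_k'(t)-(-1)^{k+1}\theta|\le\theta/2+\theta/4 .$$
Hence every minimal representation has $\beta_+\le a$ if $k$ is odd, and $\beta_+\ge a+\ell$ if $k$ is even.

Let $\psi(\beta)$ be $(\beta_+-a)/\ell$ clipped to $[0,1]$. Add the batches one at a time with small masses, using Lemma 2 as in the proof of Theorem 2. We obtain a single input law and times $n_1<\dots<n_{T+1}$ such that $\mathbb E\psi(\hat\beta_{n_k})$ is below $1/4$ for odd $k$ and above $3/4$ for even $k$. As $\psi$ is $\ell^{-1}$-Lipschitz,
$$\mathbb EV_T\ge\frac{T\ell}2=\frac T{8L}.$$
Finally, $L\le1+\sqrt{6\varepsilon T}\le\sqrt{7(1+\varepsilon T)}$, and $8\sqrt7<22$. ∎

Theorem 3 applies to every estimator that is consistent for the elastic-net representation, including any consistent data-driven choice of $\lambda$. To reach the bound of Theorem 2, one has to aim at a different representation.

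### 4.3. An estimator with optimal movement

Fix an integer $q\ge1$, and put $\delta=\varepsilon/3$ and $U=\{\beta\mid\|\beta\|_1\le2\}$. Let $g=(g_\gamma)$ have independent coordinates with density
$$\omega(u)\propto\cos^{4q}(\pi u/2),\qquad -1\le u\le1 .$$
The *averaged tilted Lasso* is
$$\bar\beta_n^\lambda=\mathbb E_g\Big[\operatorname*{argmin}_{\beta\in U}\Big(\frac1n\sum_{i=1}^n|Y_i-f_\beta(X_i)|^2+\lambda\big(\|\beta\|_1-\delta\langle g,\beta\rangle\big)\Big)\Big].\tag{8}$$
Lemma 7 below shows that it is well defined. The bounded support of $\omega$ keeps the penalty close to the $\ell_1$-norm on all infinitely many coordinates at once. The high order of vanishing at $\pm1$ gives its score Gaussian-like moments.

Let $s=-\omega'/\omega$. For a finitely supported $y$ with $\|y\|_2=1$, put $Z_y=\sum_\gamma y_\gamma s(g_\gamma)$.

**Lemma 6.** *We have $\mathbb EZ_y=0$ and $\|Z_y\|_{L^{2q}}\le5q$.*

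*Proof.* The function $s(u)=2\pi q\tan(\pi u/2)$ is odd and satisfies $s'=\pi^2q+s^2/(4q)$. For $1\le k\le q$, the moment $\mathbb Es^{2k}$ is finite and $s^{2k-1}\omega$ vanishes at $\pm1$. Integration by parts gives
$$\mathbb Es^{2k}=(2k-1)\Big(\pi^2q\,\mathbb Es^{2k-2}+\frac{\mathbb Es^{2k}}{4q}\Big).$$
Since $(2k-1)/(4q)\le1/2$, induction yields $\mathbb Es^{2k}\le(2\pi^2q)^k(2k-1)!!$. This is the corresponding moment of a centered Gaussian variable of variance $2\pi^2q$.

In the multinomial expansion of $\mathbb EZ_y^{2q}$, all terms containing an odd power vanish. The remaining terms are bounded by their Gaussian counterparts. Therefore
$$\mathbb EZ_y^{2q}\le(2\pi^2q)^q(2q-1)!!\le(2\pi^2q^2)^q,$$
and $\sqrt2\,\pi<5$. ∎

Let $\mathcal L$ be either a continuous convex function on $\ell_2$, or the convex indicator of a closed convex set meeting $U$ (zero on the set and $+\infty$ elsewhere). Define
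$$v_{\mathcal L}(g)=\min_{\beta\in U}\Big(\mathcal L(\beta)+\sum_\gamma\big(|\beta_\gamma|-\delta g_\gamma\beta_\gamma\big)\Big).$$
The summands are nonnegative, so the objective is weakly lower semicontinuous. Since $U$ is weakly compact, the minimum is attained.

**Lemma 7.** *For almost every $g$ the minimizer is unique. Let $\bar b_{\mathcal L}$ be its mean, and put $q^*=2q/(2q-1)$. For any two functions $\mathcal L,\mathcal L'$ as above and any constant $C$,*
$$\|\bar b_{\mathcal L}-\bar b_{\mathcal L'}\|_2\le\frac{5q}\delta\,\|v_{\mathcal L'}-v_{\mathcal L}-C\|_{L^{q^*}} .\tag{9}$$

*Proof.* The minimum equals the infimum over a countable $\ell_1$-dense subset of the feasible set, so $v_{\mathcal L}$ is measurable. It is concave in $g$ and $2\delta$-Lipschitz for the supremum norm. By Fubini's theorem, all its partial derivatives exist almost everywhere.

A minimizer $b$ at $g$ defines an affine majorant of $v_{\mathcal L}$ that touches it at $g$. Wherever the partial derivatives exist, we thus have $\partial_\gamma v_{\mathcal L}(g)=-\delta b_\gamma$. This proves uniqueness and measurability.

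Integration by parts in each of the finitely many variables in the support of $y$ gives
$$\delta\langle\bar b_{\mathcal L},y\rangle=-\mathbb E[v_{\mathcal L}Z_y].$$
Subtract the same identity for $\mathcal L'$, and insert $C$ using $\mathbb EZ_y=0$. Hölder's inequality and Lemma 6 give (9) after taking the supremum over $y$. ∎

The last identity also shows that (8) is a measurable function of the sample.

**Theorem 4.** *Run the estimator* (8) *on the doubling schedule, with $\Lambda\ge1600\,q(\kappa+\sigma\sqrt\kappa)/\varepsilon$. For every $P\in\mathcal P$, it converges almost surely to a nonrandom element of $\mathcal B_\varepsilon(P)$. For all $T$,*
$$\mathbb EV_T\le\frac{30q}\varepsilon\Big(\frac{4\varepsilon T}3\Big)^{1/(2q)}+2 .\tag{10}$$
*In particular, the choice $q=\lceil\log(1+\varepsilon T)\rceil$ gives*
$$\mathbb EV_T\le\frac{150}\varepsilon\log(1+\varepsilon T).$$

*Proof.* Take $\beta^*$ with $\|\beta^*\|_1=N(P)$. Write $v_\lambda$ and $\bar\beta^\lambda$ for the value function and the mean minimizer associated with $\mathcal L=Q/\lambda$. Write $v_0$ and $\bar\beta^0$ for those associated with the convex indicator of $\mathcal B(P)$.

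We begin with the sample error. On $U$ we have $\|\beta-\beta^*\|_2\le3$, so (2) gives $|v_{Q_n/\lambda}-v_\lambda|\le15\Delta_n/\lambda$ for all $g$. By (9),
$$\|\bar\beta_n^\lambda-\bar\beta^\lambda\|_2\le\frac{225\,q\,\Delta_n}{\varepsilon\lambda}.\tag{11}$$
By (3), the sum of these errors along the schedule has expectation at most one. In particular, they tend to zero almost surely.

Next we treat the approximation error. The functions $v_\lambda$ increase as $\lambda$ decreases, and
$$0\le v_\lambda\le v_0\le(1+\delta)N(P)\le2 .$$
Fix $g$, and let $b^\lambda$ be a minimizer for $v_\lambda(g)$. Then $Q(b^\lambda)\le2\lambda$, so every weak cluster point as $\lambda\to0$ lies in $\mathcal B(P)\cap U$. Lower semicontinuity gives $v_\lambda(g)\uparrow v_0(g)$. By (9) and dominated convergence, $\bar\beta^\lambda\to\bar\beta^0$.

Every minimizer $b$ for $v_0(g)$ is a representation with
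$$\|b\|_1\le\frac{1+\delta}{1-\delta}N(P)\le N(P)+\varepsilon .$$
The set $\mathcal B_\varepsilon(P)$ is closed and convex, so it contains $\bar\beta^0$. This proves the convergence statement.

It remains to bound the movement of the path. Let $\eta_0\ge\dots\ge\eta_T>0$, and put $D_k=v_{\eta_k}-v_{\eta_{k-1}}$. These functions are nonnegative, and their sum is at most $2$. Each $v_\lambda$ varies by at most $4\delta$ as $g$ ranges over the cube. Consequently $\tilde D_k=D_k-\inf_gD_k$ satisfies
$$0\le\tilde D_k\le8\delta,\qquad\sum_k\tilde D_k\le2 .$$
By Hölder's inequality,
$$\sum_{k=1}^T\|\tilde D_k\|_{L^{q^*}}\le T^{1/(2q)}\Big(\mathbb E\sum_k\tilde D_k^{\,q^*}\Big)^{1/q^*}\le T^{1/(2q)}\big(2(8\delta)^{q^*-1}\big)^{1/q^*}=2(4\delta T)^{1/(2q)} .$$
Combining this with (9), (7) and the bound on the sample errors proves (10).

Finally, let $q=\lceil\log(1+\varepsilon T)\rceil$. Then $(4\varepsilon T/3)^{1/(2q)}\le2$. If $\varepsilon T\ge1$, we also have $q\le2.45\log(1+\varepsilon T)$, and the last bound follows from (10). If $\varepsilon T<1$, it follows from the trivial estimate $V_T\le4T$. ∎

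**Remark 2.** For fixed $q$, the bound (11) has the same order $1/(\varepsilon\lambda\sqrt n)$ as the sample error bound of [7]. Only the logarithmic estimate requires $q$ to depend on $T$. Already $q=2$ gives a single estimator whose movement grows at most like $T^{1/4}$, against $T^{1/2}$ for the elastic net.

We close by comparing Theorem 4 with the work on chasing convex sets. Integration by parts followed by a telescoping sum is the Steiner-point argument of [3], extended to value functions in [19]. For $T$ nested convex subsets of the $\ell_1$ ball of $\mathbb R^d$, the Gaussian Steiner point has Euclidean movement $O(\sqrt{\log T\log d})$ [14, Lemma 3.1], and a regularized selector for general $\ell_p$ balls is studied in [15]. The Gaussian bound is of no use for an infinite dictionary, and a Gaussian tilt would make infinitely many terms of the penalty negative. With the density $\omega$, Lemma 7 applied to convex indicators gives movement $O(\log(1+T))$ for nested closed convex subsets of $U$ in every dimension, finite or not. In the statistical problem, the same tilt keeps the limit within $\varepsilon$ of the least $\ell_1$-norm, and Theorem 2 shows that the resulting dependence on both $\varepsilon$ and $T$ is optimal.
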